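# Nonlocal modules are exponentially degenerate in sparse random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Good, de Montjoye and Clauset observed that modularity gives nearly equal scores to very many dissimilar partitions, and they expected the same of other score functions. Here, we prove a form of this expectation and show how far it can be pushed. We consider random networks with $n$ nodes, prescribed bounded degrees and a bounded number of planted blocks. We allow any bounded score that ignores node names and changes little when a small fraction of the edges is rewired, and we compare partitions through their $k$ largest modules, for fixed $k$.

First, we show that with high probability *every* partition has $e^{cn}$ replicas of nearly the same score, which are pairwise nearly independent given each node's bounded-radius neighborhood and its planted labels. Thus, either the large modules of all high-scoring partitions are nearly determined by this local information, or exponentially many high-scoring partitions disagree on a positive fraction of the nodes. The result extends to networks whose hubs carry a small fraction of the edges. Second, on random regular networks no conditioning is needed, and a score that changes by $O(1/n)$ per rewired edge admits $e^{\sqrt n}$ replicas within a tolerance of $O(1/\ln n)$. Finally, for each $\gamma>0$, we construct such a score that, with probability at least $1-\gamma$, has a single nontrivial peak at tolerance $(\ln n)^{-1-\gamma}$.

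## I. Introduction

Many methods for finding modules in a network assign a score to each partition of the nodes and then search for a high score. The best known is the modularity [1],

$$Q=\sum_a\left[\frac{e_a}{|E|}-\Big(\frac{d_a}{2|E|}\Big)^2\right],$$

where module $a$ has $e_a$ internal edges and total degree $d_a$.

Good, de Montjoye and Clauset [2] pointed out that merging two small groups of nodes costs little modularity. A connected network of $k$ such groups therefore has many competing solutions, whose number they placed between $2^{k-1}$ and the $k$th Bell number. They found numerically that competing solutions disagree even about the largest modules, and they anticipated similar trouble for other scores. Their argument, however, relies on the formula for $Q$ and on a large supply of small groups.

Later work points in both directions. Zhang and Moore [3] describe many mutually uncorrelated high-modularity partitions in random graphs. Hossain and Sarıyüce [4] count alternatives obtained by reassigning low-degree nodes. On the other hand, Riolo and Newman [5] find that competing partitions are often assembled from a few common building blocks, and Bhamidi et al. [6] prove that near-optimal partitions of assortative block models of growing degree lie close to the planted one.

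The closest rigorous results concern spin glasses. Chatterjee [7] showed that sensitivity to perturbation, or *chaos*, yields many nearly orthogonal near-optima. Ding, Eldan and Zhai [8] improved the count, and Chen, Handschy and Lerman [9] obtained exponentially many in dense Gaussian models by means of the Parisi formula. For sparse models, chaos is known at large degree [10, 11]. At fixed degree, Chen, Kim and Sen [12] prove it for sign-symmetric random couplings, bounding the mean square overlap by a negative power of $n$. A general partition score has neither a Parisi formula nor a sign symmetry, and an exponential count requires much more than a second moment. Moreover, with unequal degrees or planted blocks, some scores are not chaotic at all.

Here, we show that in bounded-degree random networks, local information is the only way for large modules to escape exponential degeneracy. The result covers every label-invariant score that is insensitive to light rewiring, and it holds simultaneously for all partitions, whether optimal or not. We then determine, up to a factor $(\ln n)^{o(1)}$, the smallest tolerance at which this phenomenon is universal on random regular networks.

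We borrow two ideas from Ref. [7]: generating alternative solutions from perturbed instances, and interpolating spectrally between strong and weak perturbations. Rewiring as a test of modular structure is due to Karrer, Levina and Newman [13].

## II. The Degeneracy Problem Revisited

### A. Networks and scores

Each of $n$ nodes is given one of at most $B$ blocks and a degree of at most $d$, where $d\ge2$. A node has as many *stubs* as its degree. Block $b$ has $N_b$ stubs and $N_b$ *slots*, and the $N=\sum_bN_b>0$ slots are paired in a fixed way. A *placement* $\pi$ assigns the stubs of each block bijectively to its slots, and stubs in paired slots form an edge.

Our network $G$ comes from a uniformly random placement, with loops and multiple edges allowed. This is the microcanonical degree-corrected block model [14]. For $B=1$ it is the configuration model, the null model of modularity.

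A *switch* exchanges the slots of two stubs in one block. It alters at most two edges, on at most four nodes. A *rewiring step* picks a uniform stub, then a uniform stub of the same block (possibly the same stub), and switches them with probability $1/2$. We write $G'$ for the result of $m$ steps. The pairs $(G,G')$ and $(G',G)$ have the same law.

A *relabeling* is a permutation of the nodes that preserves blocks and degrees. A *score* is any function $S(G,C)\in[-1,1]$ of a network and a partition that is unchanged when both are relabeled. Let $\omega(m)$ be the largest change in $S(G,C)$, over all $G$ and $C$, caused by at most $m$ switches.

Our results are informative when $\omega(\varepsilon n)$ is small for small $\varepsilon$. Modularity has $\omega(m)\le2m/|E|$. When $|E|$ is of order $n$, other examples, after rescaling, are multi-resolution modularity, cut sizes, and the profile log-likelihood of a degree-corrected block model with boundedly many groups.

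A random vector or labeling generated from $G$ is *invariant* if relabeling $G$ relabels its conditional law in the same way. Since rewiring commutes with relabeling, anything generated invariantly from $G'$ is also generated invariantly from $G$.

### B. Local and nonlocal modules

The *type* $\tau_L(u)$ is the isomorphism class of the subnetwork induced on the nodes within distance $L$ of $u$, rooted at $u$, with each node marked by its block and degree. The number of possible types depends only on $d$, $B$ and $L$.

As in Ref. [2], we focus on large modules. The *coarsening* $X$ of a partition labels its $k$ largest modules $1,\dots,k$, with ties broken in any way, and labels all remaining nodes $0$. If there are at most $k$ modules, nothing is lost.

Entropy $H$ and mutual information $I$ always refer to the labels of a uniformly random node in a fixed network. The variation of information [15] is ${\rm VI}(X,Y)=H(X|Y)+H(Y|X)$. The quantity $H(X|\tau_L)$ measures how far $X$ is from being determined locally.

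**Theorem 1.** *Fix $d,B,k$ and $\varepsilon,\delta\in(0,1]$. There are $L\le L'$, $c>0$ and $n_0$ such that, for every ensemble as above with $n\ge n_0$ and every score $S$, the following holds with probability at least $1-e^{-cn}$.*

*For every partition $C_0$, with coarsening $X_0$, there are partitions $C_1,\dots,C_M$, with $M\ge e^{cn}$, whose coarsenings $X_j$ have the same class sizes as $X_0$ and which satisfy, for all $0\le i<j\le M$,*

$$|S(G,C_j)-S(G,C_0)|\le\omega(\varepsilon n)+1/n,\tag{1}$$

$$I(X_i;X_j\mid\tau_L)\le\delta,\tag{2}$$

$${\rm VI}(X_i,X_j)\ge2H(X_0\mid\tau_{L'})-\delta.\tag{3}$$

We call the $C_j$ *replicas* of $C_0$. They may coincide when $X_0$ is local. For any score level $q$ and any $h>\delta$, the theorem gives two alternatives:

- every partition scoring at least $q$ has $H(X|\tau_{L'})\le h$; or
- there are $e^{cn}$ partitions scoring at least $q-\omega(\varepsilon n)-1/n$ whose coarsenings are at mutual distance greater than $h$.

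The order $n$ of the exponent is optimal, since there are only $(k+1)^n$ labelings.

The first alternative cannot be dropped. Given any rule that partitions nodes according to $\tau_L$, score a partition by minus the fraction of nodes that must be moved to make it obey the rule. This score has one sharp peak. It also has $\omega(m)\le4d^{L+1}m/n$, because a switch changes the types of at most $4d^{L+1}$ nodes.

## III. Rewiring Erases Nonlocal Information

Write $\langle f,y\rangle=n^{-1}\sum_uf_uy_u$ and $\|Y\|_t=(\mathbb E|Y|^t)^{1/t}$. Call an invariant random vector $f\in[-1,1]^n$, generated from $G$, *$L$-centered* if it always sums to zero over the nodes of each type $\tau_L$.

We show that such a vector cannot be predicted from a lightly rewired network. The estimate holds for moments of order proportional to $n$, which is what produces an exponential count.

**Proposition 2.** *There is $K=K(d,B)>1$ with the following property. Let $L\ge1$ and $1\le m\le n$, and let $t$ be even with $2\le t\le nK^{-L}$. Let $f$ be $L$-centered. Let $y\in[-1,1]^n$ be generated in any way from $G'$, where $f$, the rewiring and $y$ use independent randomness. Then*

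$$\|\langle f,y\rangle\|_t\le e^{-Lm/(Kn)}.\tag{4}$$

### A. A sparse glimpse of the network

We first consider an observer who sees very little. Put each stub into a set $R$ independently with probability $\rho=1/(2d)$. The *glimpse* consists of $R$ and the slots of its stubs.

**Lemma 3.** *Let $(\pi,f)$ and $(\tilde\pi,\tilde f)$ be conditionally independent copies given the glimpse, with $f$ $L$-centered. If $K$ is large enough and $t\le nK^{-L}$ is even, then $\|\langle f,\tilde f\rangle\|_t\le2^{-L}$.*

*Proof.* Let $\Gamma$ be the network on all $n$ nodes formed by the edges with both stubs in $R$. Call a stub *dangling* if it is in $R$ and its partner is not. Mark each node of $\Gamma$ with its block, its degree in $G$, and its number of dangling stubs pointing to each block. The glimpse determines this marked network.

Given the glimpse, the matching of stubs is uniform among those that have the prescribed edge counts between blocks, contain the edges of $\Gamma$, and join each dangling stub to a stub outside $R$ in the indicated block. An automorphism of the marked $\Gamma$ lifts to a permutation of stubs that preserves this set of matchings. It therefore preserves the conditional law of $G$ and, by invariance, that of $f$.

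Let $\Gamma_0$ be the union of the tree components of $\Gamma$ with at most $L$ nodes. Let $g$ be a uniformly random automorphism of the marked $\Gamma_0$, fixing all other nodes. By the previous paragraph, $n\langle f,\tilde f\rangle$ has the same law as $\sum_uf_u\tilde f_{g(u)}$. We bound three contributions to this sum, using the concentration inequality (A1) of Appendix A.

*Nodes outside $\Gamma_0$.* These number at most $D+Z_L$. Here $D$ counts nodes in components of $\Gamma$ with more than $L$ nodes, and $Z_L$ counts nodes whose type $\tau_L$ is not a tree. Equation (A2) bounds $Z_L$.

A node counted by $D$ lies in a subtree of $\Gamma$ with $L$ edges. Each such subtree is traced by a walk of $2L$ steps, so $G$ has at most $d^{2L}$ candidates containing a given node. Each survives with probability $\rho^{2L}$, so $\mathbb E[D|\pi]\le4^{-L}n$.

Changing whether one stub is in $R$ affects only the components containing the two ends of its edge, and so changes $D$ by at most $4L$. Thus

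$$\|D\|_t\le4^{-L}n+8L\sqrt{tdn}.$$

*Fluctuations in $g$.* We can generate $g$ from a uniform permutation of the components in each isomorphism class and a uniform automorphism of each component. This uses at most $2n$ coordinates. One exchange or one change of automorphism alters the sum by at most $4L$. The deviation of the sum from its mean over $g$ therefore has $t$-norm at most $12L\sqrt{tn}$.

*The mean over $g$.* For each rooted marked tree $\kappa$ with at most $L$ nodes, let $V_\kappa$ be the set of nodes whose component, rooted at that node, is isomorphic to $\kappa$. These sets are the orbits in $\Gamma_0$. The mean contribution of $\Gamma_0$ is thus at most $\sum_\kappa|D_\kappa|$ in absolute value, where

$$D_\kappa=\sum_{u\in V_\kappa}f_u.$$

Now condition on $(\pi,f)$, which is independent of $R$. The probability that $u\in V_\kappa$ depends only on $\tau_L(u)$. Since $f$ is $L$-centered, $D_\kappa$ has conditional mean zero. One stub changes it by at most $4L$, so $\|D_\kappa\|_t\le8L\sqrt{tdn}$.

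There are at most $4^s$ rooted trees on $s$ nodes and boundedly many marks, so the number of $\kappa$ is at most exponential in $L$. Adding the three contributions gives

$$\|\langle f,\tilde f\rangle\|_t\le4^{-L}+K_1^L\sqrt{t/n}$$

for some $K_1=K_1(d,B)$, which we take to be at least the constant $K_0$ in (A2). Any $K\ge(4K_1)^2$ makes the right side at most $2\cdot4^{-L}\le2^{-L}$. ∎

### B. From a glimpse to a small perturbation

An observer of $G'$ may see almost all of $G$. To compare the two observers, consider two operators on functions of the placement. The operator $P$ averages over one rewiring step. The operator $W$ takes the conditional expectation given the glimpse and then averages over $R$.

Appendix B shows that $P$ and $W$ have a common orthonormal eigenbasis. For each basis vector, their eigenvalues $p$ and $w$ satisfy

$$0\le p\le1-\frac{j}{2N},\qquad w\ge\rho^{3j}\tag{5}$$

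for some integer $j\ge0$.

*Proof of Proposition 2.* Put $\theta=m/(3dn\ln 2d)\le1$. Since $N\le dn$, Eq. (5) gives $p^{2m}\le e^{-jm/(dn)}\le w^\theta$. Expanding any $F$ with $|F|\le1$ in the eigenbasis and applying Hölder's inequality, we obtain

$$\mathbb E[(P^mF)^2]\le\big(\mathbb E[F\cdot WF]\big)^\theta.$$

For a $t$-tuple $\mathbf u$ of nodes, let $F_{\mathbf u}=\mathbb E[f_{u_1}\cdots f_{u_t}\mid\pi]$. By symmetry of the rewiring, its conditional expectation given the rewired placement is $P^mF_{\mathbf u}$. Averaging over all $n^t$ tuples, and using $|y_u|\le1$ and then concavity,

$$\mathbb E\langle f,y\rangle^t\le\operatorname*{avg}_{\mathbf u}\|P^mF_{\mathbf u}\|_2\le\Big(\operatorname*{avg}_{\mathbf u}\mathbb E[F_{\mathbf u}\cdot WF_{\mathbf u}]\Big)^{\theta/2}=\big(\mathbb E\langle f,\tilde f\rangle^t\big)^{\theta/2}.$$

Lemma 3 now gives $\|\langle f,y\rangle\|_t\le2^{-L\theta/2}$. This implies Eq. (4) after enlarging $K$. ∎

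## IV. Exponentially Many Replicas

From here on, $m=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$ and $n$ is large. Given $\eta\in(0,1)$, let $L\ge(2K/\varepsilon)(1+\ln(1/\eta))$, and let $t$ be the largest even integer not exceeding $nK^{-L}$. Proposition 2 and Markov's inequality give

$$\Pr\big[|\langle f,y\rangle|>\eta\big]\le e^{-t}.\tag{6}$$

### A. Networks with planted blocks and unequal degrees

**Lemma 4.** *Let $X$ be an invariant labeling generated from $G$, and let $Y$ be a labeling generated from $G'$, with independent randomness. Suppose both take values in fixed finite sets. For every sufficiently large fixed $L$ there is $c_1>0$ such that, for large $n$,*

$$\Pr[I(X;Y\mid\tau_L)>\delta]\le e^{-c_1n}.$$

*The constants do not depend on the rules generating $X$ and $Y$.*

*Proof.* Let $\mu$ denote frequencies among the nodes. For labels $a,b$ and a function $\sigma$ from types to $\{\pm1\}$, take

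$$f_u=\sigma(\tau_L(u))\big[\mathbf 1_{X_u=a}-\mu(a\mid\tau_L(u))\big],\qquad y_u=\mathbf 1_{Y_u=b}.$$

Then $f$ is $L$-centered. The number of triples $(a,b,\sigma)$ does not depend on $n$. By Eq. (6), except with exponentially small probability,

$$\sum_\tau\mu(\tau)\,\big|\mu(a,b|\tau)-\mu(a|\tau)\mu(b|\tau)\big|\le\eta\quad\text{for all }a,b.$$

On a fixed finite alphabet, mutual information is bounded and uniformly continuous, and it vanishes on product distributions. It therefore suffices to choose $\eta$ small in terms of $\delta$ and the alphabet sizes. ∎

Choose $L$ from Lemma 4 for alphabets of size $k+1$. Then choose $L'\ge L$ for alphabets large enough to include all the types $\tau_L$ as well. Let $\xi=e^{-c_1n}$ bound both failure probabilities, and put $M=\lfloor\xi^{-1/7}\rfloor$. Types refer to $G$ unless a superscript says otherwise.

The next lemma passes from one labeling rule to all labelings at once.

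**Lemma 5.** *Let $\mathcal P$ be a set of pairs (network, labeling by $0,\dots,k$) that is closed under relabeling. With probability at least $1-6/M$, the following holds for every $X_0$ with $(G,X_0)\in\mathcal P$. There are $(G_1,X_1),\dots,(G_M,X_M)\in\mathcal P$, with each $G_j$ within $m$ switches of $G$, such that for $0\le i<j\le M$,*

$$I(X_i;X_j\mid\tau_L)\le\delta,\qquad I\big(X_j;\tau_L\mid\tau_{L'}^{G_j}\big)\le\delta.\tag{7}$$

*Proof.* Let $\mathcal A$ be the set of networks that occur in $\mathcal P$. Let $\mathcal A_0$ consist of those $G\in\mathcal A$ with $\Pr[G'\in\mathcal A\mid G]\le1/M$. Since $P$ is positive semidefinite and fixes constants,

$$\Pr[\mathcal A_0]^2\le\Pr[G\in\mathcal A_0,\ G'\in\mathcal A_0]\le\Pr[\mathcal A_0]/M.$$

Hence $\Pr[\mathcal A_0]\le1/M$.

Draw $M^3$ independently rewired copies $G_j$ of $G$, in $M$ batches of $M^2$. If $G\in\mathcal A\setminus\mathcal A_0$, the probability that some batch misses $\mathcal A$ is at most $Me^{-M}\le1/M$. For each copy, choose $X_j$ uniformly subject to $(G_j,X_j)\in\mathcal P$.

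Call a labeling of $G$ *bad* if it is a counterexample to the conclusion, and choose $X_0$ uniformly among the bad labelings. Whenever there is nothing to choose from, use the zero labeling. All of these choices are invariant.

For $i<j$, Lemma 4 applies with $X=X_i$ and $Y=X_j$. It also applies with the roles of $G$ and $G_j$ exchanged, taking $X=X_j$, $Y=\tau_L$ and radius $L'$. Thus Eq. (7) holds for all the copies, except with probability at most $(M^3+1)^2\xi\le4/M$.

Suppose that $G$ has a bad labeling and that none of these three exceptional events occurs. Then one copy from each batch supplies the required family for $X_0$, a contradiction. ∎

*Proof of Theorem 1.* Divide the range of $S$ into intervals of length $1/n$, and divide $[0,\ln(k+1)]$ into intervals of length at most $\delta$. Choose one interval of each kind and a list of class sizes. Let $\mathcal P$ consist of the pairs $(G,X)$ such that:

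- $X$ is a coarsening of some partition whose score on $G$ lies in the first interval;
- $H(X|\tau^G_{L'})$ lies in the second interval;
- $X$ has the listed class sizes.

There are polynomially many such sets. Lemma 5 therefore holds for all of them at once, except with exponentially small probability.

Given $C_0$, use the set $\mathcal P$ specified by its score, entropy and class sizes. Each $X_j$ then coarsens a partition $C_j$ with $|S(G_j,C_j)-S(G,C_0)|\le1/n$, which gives Eq. (1). Equation (2) is part of Eq. (7).

Put $h=H(X_0|\tau_{L'})$. For $j\ge1$, the second part of Eq. (7) gives

$$H(X_j|\tau_L)\ge H\big(X_j\mid\tau_L,\tau^{G_j}_{L'}\big)\ge H\big(X_j\mid\tau^{G_j}_{L'}\big)-\delta\ge h-2\delta.$$

Also $H(X_0|\tau_L)\ge h$, because $L\le L'$. Since conditioning cannot increase entropy,

$${\rm VI}(X_i,X_j)\ge H(X_i|\tau_L)+H(X_j|\tau_L)-2I(X_i;X_j|\tau_L)\ge2h-6\delta.$$

Replacing $\delta$ by $\delta/6$ completes the proof. ∎

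Appendix C extends the theorem to heavy-tailed degree sequences.

### B. Regular networks

When $B=1$ and every degree equals $d$, almost all nodes have the same type. The conditioning then disappears, and the tolerance can shrink with $n$.

**Theorem 6.** *Fix $d\ge3$, $k$ and $\delta>0$. There is a constant $A$ such that the following holds for large $n$. Let $2A/\ln n\le\varepsilon\le1$, put $s=ne^{-A/\varepsilon}$, and let $S$ be any score.*

*With probability at least $1-e^{-s}$, every partition $C_0$ of the random $d$-regular network has at least $e^s$ replicas satisfying Eq. (1). Their coarsenings have the class sizes of $X_0$ and satisfy $I(X_i;X_j)\le\delta$ for all $0\le i<j$.*

*Proof.* Choose $\eta$ so that a joint distribution on $\{0,\dots,k\}^2$ has mutual information at most $\delta$ whenever all its entries are within $3\eta$ of the product of its marginals. Take the least $L$ allowed in Eq. (6), so that $L\le A_1/\varepsilon$ for a constant $A_1$.

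By Eq. (A2), $\|Z_L\|_t\le4^{-L}n\le\eta n/e$. Thus, except with probability $e^{-t}$, all but $\eta n$ nodes have the unique tree type. In that case,

$$\sum_\tau\mu(\tau)\,|\mu(a|\tau)-\mu(a)|\le2\eta.$$

Apply Eq. (6) to the vectors of Lemma 4, with $\sigma\equiv1$. We obtain $|\mu(a,b)-\mu(a)\mu(b)|\le3\eta$ for all $a,b$, and hence $I(X;Y)\le\delta$, except with probability $\xi=((k+1)^2+1)e^{-t}$.

The proof of Lemma 5 now applies with this $\xi$, and with Eq. (7) replaced by $I(X_i;X_j)\le\delta$. Taking $A=A_1\ln K+4$ gives $t\ge50s$ and $M\ge e^{2s}$. Since $s\ge\sqrt n$, the union bound over score intervals and class sizes costs at most $e^{-s}$. ∎

For fixed $d$, the network is simple with probability bounded away from zero [16]. The theorem therefore also holds for simple regular networks, with failure probability $O(e^{-s})$.

To illustrate, consider modularity, whose maximum $Q_{\max}$ on these networks is bounded away from zero with high probability [17]. Grouping the optimal modules at random into $k\ge2$ groups shows that some partition $C_0$ with at most $k$ modules has $Q\ge(1-1/k)Q_{\max}$ [18]. If its modules have sizes $n_a$, then

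$$H(C_0)\ge-\ln\sum_a(n_a/n)^2\ge-\ln(1-Q).$$

For fixed $\varepsilon$, we obtain exponentially many partitions with these same module sizes and with modularity within $4\varepsilon/d+1/n$ of that of $C_0$. Their mutual distances are at least $2H(C_0)-2\delta$, and the largest possible value is $2H(C_0)$.

These partitions cannot come from merging $k$ modules, which yields at most the $k$th Bell number of solutions. Indeed, $D$ building blocks generate at most $k^D$ partitions into $k$ modules, so any system of blocks that generates all the replicas has size of order $n$.

## V. The Limiting Width of a Single Peak

For a score with $\omega(m)\le m/n$, Theorem 6 gives $e^{\sqrt n}$ nearly independent replicas of the optimum within $O(1/\ln n)$ of its score. We now show that the power of the logarithm cannot be improved.

**Theorem 7.** *Fix $d\ge3$ and $\gamma\in(0,1)$. There are $\beta>0$ and, for each large $n$, a score with $\omega(m)\le m/n$, such that the following holds on the random $d$-regular network with probability at least $1-\gamma$.*

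*The optimal partition is unique and has two modules, each with at least $\beta n$ nodes. Every partition scoring within $(\ln n)^{-1-\gamma}$ of the optimum differs from it on only $o(n)$ nodes.*

*Proof.* Put $\ell=\lfloor\log_{d-1}n\rfloor$. Let $\nu_v$ be the number of cycles of length $\ell$ through $v$, and let $U(G)=\{v:\nu_v>0\}$. Choose an integer $p\ge2$ with $(1+\gamma)(1-1/p)>1$. Call a network *good* if

$$\frac n{2d}\le\sum_v\nu_v\le\frac{2n}3,\qquad\sum_v\nu_v^p\le\Lambda n.\tag{8}$$

Appendix D shows that, for a suitable constant $\Lambda$, the network is good with probability at least $1-\gamma$. By the Cauchy–Schwarz inequality, a good network has $n/(4d^2\Lambda)\le|U|\le2n/3$.

Let $\Delta(G,C)$ be the least number of switches that turn $G$ into a good network $G^*$ for which $C$ consists of $U(G^*)$ and its complement. Set $\Delta=\infty$ if there is no such network. The score

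$$S(G,C)=-\min\{1,\Delta(G,C)/n\}$$

is unchanged by relabeling and has $\omega(m)\le m/n$. On a good network, its unique optimum is the split defined by $U(G)$, with score zero.

Now suppose that $G$ is good and $S(G,C)\ge-\varepsilon>-1$, and let $G^*$ be the corresponding good network. The switches touch a set $T$ of at most $4\varepsilon n$ nodes, and every cycle avoiding $T$ survives them. By Hölder's inequality,

$$|U(G)\setminus U(G^*)|\le\ell\sum_{v\in T}\nu_v\le\ell\,(4\varepsilon)^{1-1/p}\Lambda^{1/p}\,n.$$

The same bound holds with the two networks exchanged, because both are good. For $\varepsilon=(\ln n)^{-1-\gamma}$, the bound is $o(n)$. ∎

## VI. Discussion

Our results give three answers to the question of how general the degeneracy problem is.

1. In bounded-degree random networks with boundedly many planted blocks, a single partition with nonlocal large modules forces exponentially many dissimilar partitions of nearly equal score. This holds for every score that is insensitive to light rewiring (Theorem 1).
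2. On random regular networks, every partition has exponentially many replicas whose large modules are nearly independent of each other (Theorem 6).
3. For scores that change by $O(1/n)$ per switch, degeneracy on regular networks persists down to a tolerance of order $1/\ln n$, and it can fail at $(\ln n)^{-1-\gamma}$ (Theorem 7).

Within these ensembles, replacing modularity by a better score can remove the degeneracy only by selecting large modules that are functions of planted labels and local structure. This is consistent with successful recovery of planted blocks [6], since those labels are part of a node's type.

The results have limits. They give no information about partitions whose modules all have size $o(n)$, and they do not decide which alternative modularity takes in a given irregular ensemble. We also do not know whether the rate $e^{-A/\varepsilon}$ in Theorem 6 can be replaced by a power of $\varepsilon$ when $\varepsilon$ is fixed and $n\to\infty$.

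## Appendix A: Concentration and short cycles

We use the method of bounded differences [19]. Let $Y$ depend on independent variables and independent uniform permutations, with $J$ coordinates in total. Suppose that changing one variable, or exchanging two entries of one permutation, changes $Y$ by at most $a$. Then $\Pr[|Y-\mathbb EY|\ge z]\le2e^{-z^2/(2Ja^2)}$. Integrating gives, for even $t$,

$$\|Y-\mathbb EY\|_t\le2a\sqrt{tJ}.\tag{A1}$$

To specify a cycle of length $\ell$ together with its placement, choose for each of its nodes a block $b$, an incoming and an outgoing stub on one node (at most $dN_b$ ways), and a slot for the outgoing stub (at most $N_b$ ways). The incoming slots are then determined.

The probability that $r$ given stubs of block $b$ occupy given slots is at most $(N_b-r)!/N_b!\le(e/N_b)^r$. The expected number of $\ell$-cycles is therefore at most $(e^2Bd)^\ell$.

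A ball of radius $L$ that is not a tree contains a cycle of length at most $2L+1$, and each cycle lies in at most $d^{L+1}$ balls. Thus $\mathbb EZ_L$ is at most exponential in $L$. A switch changes $Z_L$ by at most $4d^{L+1}$, so Eq. (A1) gives

$$\|Z_L\|_t\le K_0^L\sqrt{tn},\qquad K_0=K_0(d,B).\tag{A2}$$

## Appendix B: The eigenvalues of $P$ and $W$

The product of the symmetric groups on the stubs of each block acts on placements. Both $P$ and $W$ average this action over a conjugation-invariant distribution. For $W$, that distribution is a uniform block-preserving permutation of the stubs outside $R$.

By Schur's lemma, both operators act as scalars on each irreducible subspace. Such a subspace corresponds to a shape $\lambda^b$ with $N_b$ cells for each nonempty block of stubs. Let $j_b$ be the number of cells below the first row, and put $j=\sum_bj_b$.

We use three standard facts about the representation of the symmetric group on $a$ letters with shape $\lambda$ [20, 21]:

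- its dimension $\dim\lambda$ is the number of standard tableaux of that shape;
- the sum of all transpositions acts as $\frac12\sum_i\lambda_i(\lambda_i-2i+1)$;
- the subspace fixed by all permutations of $a-r$ given letters has dimension equal to the number of standard tableaux with $1,\dots,a-r$ in the first row.

Fix a block, and write $a=N_b$, $\lambda=\lambda^b$ and $z=j_b$. Exchanging two independent uniform stubs acts as the scalar

$$a^{-2}\sum_i\lambda_i(\lambda_i-2i+2)\le\lambda_1/a=1-z/a.$$

This scalar is at least $-1$, since the operator is an average of isometries. Weighting the blocks by $N_b/N$ and averaging with the identity gives $0\le p\le1-j/(2N)$.

The eigenvalue $w$ is a product of factors $w_b$. Taking traces shows that $w_b$ is the probability that a uniform standard tableau has $1,\dots,a-r$ in its first row, where $r\sim{\rm Bin}(a,\rho)$. We show that $w_b\ge\rho^{3z}$.

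If $z=0$, then $w_b=1$. If $z>a/3$, the event $r=a$ gives $w_b\ge\rho^a\ge\rho^{3z}$.

Otherwise, let $\bar\lambda$ be the shape below the first row, so that $\dim\lambda\le\binom az\dim\bar\lambda$. When $r\le a-z$, we may fill $\bar\lambda$ in any standard way with any $z$ of the $r$ largest numbers. The result is a standard tableau, because the first row begins with $1,\dots,a-r$ and $\lambda_2\le z\le a-r$. Hence

$$w_b\ge\binom az^{-1}\mathbb E\left[\binom rz\mathbf 1_{r\le a-z}\right]=\rho^z\Pr[{\rm Bin}(a-z,\rho)\le a-2z].$$

By Markov's inequality, the last probability is at least $1-2\rho\ge1/2$. Thus $w_b\ge\rho^z/2\ge\rho^{3z}$, which proves Eq. (5).

## Appendix C: Networks with hubs

Allow arbitrary degrees, and call nodes of degree greater than $d$ *hubs*. Suppose that the hubs carry at most $\varepsilon n$ stubs. This holds for large fixed $d$ whenever the degree distributions are uniformly integrable, as for Poisson degrees or power laws with finite mean.

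Let $G^\circ$ be the network in which each hub is replaced by one leaf per stub, with the leaves from block $b$ forming a new block. Then Theorem 1 holds with $\omega(2\varepsilon n)$ in Eq. (1), with types taken in $G^\circ$, and with class sizes and entropies taken over the non-hub nodes.

To see this, condition on the edge counts between the at most $2B$ blocks. The network $G^\circ$ then belongs to a bounded-degree ensemble. It has between $n$ and $2n$ nodes, of which at least a third are original non-hubs.

Repeat the proof of Theorem 1 on $G^\circ$ with $\varepsilon/2$ and $\delta/3$, changing only the first condition on $\mathcal P$. We now require that the new leaves have label $0$. We also require that, for some regrouping of these leaves into the hubs of their blocks, $X$ agrees on the non-hubs with a coarsening of a partition whose score lies in the given interval. This condition is closed under relabelings of $G^\circ$.

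Any regrouping takes at most $\varepsilon n$ switches, so the regrouped copies lie within $2\varepsilon n$ switches of $G$. The new leaves are identified by their types and have a constant label, so they contribute nothing to conditional entropies. Discarding them multiplies every conditional entropy by a common factor of at most three.

## Appendix D: Cycles of logarithmic length

We first show that $\mathbb E\nu_v^p=O(1)$ for each fixed $p$.

For a fixed integer $x$, the expected number of sets of $s\le p\ell$ nodes that span at least $s+x$ edges is at most

$$\sum_{s\le p\ell}\binom ns\binom{(ds)^2}{s+x}n^{-(s+x)}\le\sum_{s\le p\ell}(ed)^{2s}\Big(\frac{ed^2s}n\Big)^x.$$

Since $\ell=O(\ln n)$, this is at most $n^{-p}$ for a large enough $x=x(d,p)$. We always have $\nu_v\le d(d-1)^{\ell-1}\le2n$, so networks containing such a set contribute $O(1)$ to the moment.

It remains to count $p$-tuples of cycles through $v$ in which every partial union has *excess* (edges minus nodes) less than $x$. Let $F$ be such a union of fewer than $p$ cycles, starting with $F=\{v\}$, and condition on its presence.

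At most $2x$ nodes have degree three or more in $F$. Hence $F$ contains at most $D=d^{2x+1}$ self-avoiding paths from $v$ of any given length, and at most $D$ cycles of length $\ell$ through $v$.

Traverse any other $\ell$-cycle from $v$, and suppose that its last edge outside $F$ is step $\ell-s$. The remaining $s$ steps lie in $F$. They can be chosen, together with the stub at which step $\ell-s$ arrives, in at most $Dd$ ways. The first $\ell-s$ steps are described by one of $d(d-1)^{\ell-s-1}$ sequences of stub choices.

Follow such a sequence, exposing edges as needed. Its last edge must be newly exposed, and it reaches the prescribed stub with probability at most $1/n$. The conditional expected number of $\ell$-cycles through $v$ is therefore at most

$$D+\sum_{s\ge0}Dd^2\,\frac{(d-1)^{\ell-s-1}}n\le D(1+d^2).$$

Iterating $p$ times proves the moment bound. Markov's inequality then gives the second condition in Eq. (8) with probability at least $1-\gamma/2$, for large $\Lambda$.

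Finally, let $Y$ be the total number of $\ell$-cycles. There are $(1+o(1))[nd(d-1)]^\ell/(2\ell)$ possible cycles, each present with probability $(1+o(1))(dn)^{-\ell}$. Thus

$$\mathbb EY=(1+o(1))\frac{(d-1)^\ell}{2\ell}.$$

Node-disjoint pairs of cycles contribute at most $(1+o(1))(\mathbb EY)^2$ to $\mathbb EY^2$. All other pairs contribute at most $\sum_v\mathbb E\nu_v^2=O(n)=o((\mathbb EY)^2)$. By Chebyshev's inequality, with high probability

$$\sum_v\nu_v=\ell Y=(1+o(1))\frac{(d-1)^\ell}2.$$

Since $n/(d-1)<(d-1)^\ell\le n$, this gives the first condition in Eq. (8).
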